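# THE INVERSE EIGENVALUE PROBLEM FOR COPOSITIVE MATRICES: NECESSARY CONDITIONS AND AN APPROXIMATE CONVERSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which lists of real numbers are spectra of copositive matrices? This paper proves a one-parameter family of necessary inequalities with best possible thresholds. Its two endpoints are the classical conditions that the trace is nonnegative and that the spectral radius is an eigenvalue. The inequalities are also nearly sufficient. If a list of length $n\ge16$ satisfies them and $0<\varepsilon\le\frac12$, then it becomes a copositive spectrum when its negative entries are multiplied by $1-\varepsilon$ and its largest entry by $C\varepsilon^{-4}\log\log n$, where $C$ is an absolute constant. For this criterion the order $\log\log n$ is optimal, and the factor $1-\varepsilon$ cannot be omitted. The limiting eigenvalue distributions of copositive matrices of norm one are thereby determined up to an absolute constant factor on the negative half-axis. The construction also gives copositive matrices whose cube has negative trace.

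**Key words.** Copositive matrices, Inverse eigenvalue problem, Perron-Frobenius theory.

**AMS subject classifications.** 15B48, 15A18, 15A29, 15A42.

## 1. Introduction.

A real symmetric matrix $A$ of order $n$ is called copositive if
$$x^TAx\ge0\quad\text{whenever } x\in\mathbb R^n_+ .$$
Positive semidefinite matrices, symmetric nonnegative matrices and their sums are examples. Recognizing copositive matrices is co-NP-complete [13]. Here we ask what copositivity says about the eigenvalues
$$\lambda_1\le\dots\le\lambda_{n-1}\le\lambda_n .$$
Call a list *realizable* if it is the spectrum of a copositive matrix. Two necessary conditions are classical. The trace is nonnegative, and by a theorem of Haynsworth and Hoffman [7], $\lambda_n\ge|\lambda_1|$.

Our conditions involve the normal distribution. Let $g$ be a standard normal variable with density $\varphi$, write $z_+=\max\{z,0\}$, and put
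$$Q(z):=\mathbb P(g>z),\qquad y(z):=\mathbb E(g-z)_+=\varphi(z)-zQ(z).$$
For $a\ge0$ define
$$t(a):=\frac{y(a)}{a+y(a)},\qquad s(a):=t(a)\Big(\frac1{Q(a)}-1\Big).$$
Both functions are continuous and positive, and $s(0)=t(0)=1$. From $Q(a)\sim\varphi(a)/a$ and $y(a)\sim\varphi(a)/a^2$ we get
$$s(a)\to0,\qquad t(a)\to0,\qquad s(a)\log\frac1{t(a)}\to\frac12\qquad(a\to\infty).\tag{1.1}$$

**Definition 1.1.** A list $\lambda_1\le\dots\le\lambda_n=1$ is *admissible* if
$$\sum_{i=1}^n\big(-\lambda_i-s(a)\big)_+\ \le\ \sum_{i=1}^n\big(\lambda_i-t(a)\big)_+\qquad\text{for all }a\ge0.\tag{1.2}$$

The case $a=0$ is the Haynsworth-Hoffman condition, and the limit $a\to\infty$ is the trace condition. Every nonzero copositive matrix can be scaled so that $\lambda_n=1$.

Earlier work on the spectral theory of copositive matrices includes [1], [7], [11] and the survey [8]. Jargalsaikhan [9] proved that an indefinite copositive matrix with only one positive eigenvalue is nonnegative, and noted that the underlying geometry does not survive a second positive eigenvalue. For lists with one positive entry, the trace condition is sufficient by a result of Fiedler [6].

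The results closest to (1.2) that we know of concern symmetric *nonnegative* matrices of norm at most one. Buhai, Hua, Steurer and Vári-Kakas [3] showed that if $0<t<s^2$, then the number of eigenvalues $\le-s$ is at most a constant, depending on $s$ and $t$, times the number of eigenvalues $\ge t$. Ding, Hu, Liu and Zhou [5] improved the constant. We shall see that this statement fails for copositive matrices.

In Section 2 we prove that every realizable list with $\lambda_n=1$ is admissible, and that the threshold $s(a)$ cannot be lowered. In Section 3 we prove the approximate converse stated in the abstract, with no restriction on the inertia. We apply it to limiting distributions, and we show that a copositive matrix need not have the spectrum of any sum of a positive semidefinite and a nonnegative matrix. Section 4 shows that both losses in the converse are unavoidable for admissible lists. In particular, admissibility is not an exact characterization.

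We write $\lambda[c]$ for the list obtained from $\lambda$ by multiplying its negative entries by $c$. The all-ones vector is $\mathbf 1$, the entrywise product is $\circ$, and $\langle A,B\rangle=\operatorname{tr}AB$. The notation $A\preceq B$ means that $B-A$ is positive semidefinite. We often use that a realizable list stays realizable when entries are increased, since this adds a positive semidefinite matrix. Unions of realizable lists are realizable by direct sums.

## 2. Copositive matrices with few large positive eigenvalues.

We first bound the trace of a matrix $W$ for which $I+W$ is copositive. The proof adds a separable potential to $x^TWx$ and examines the Hessian at a minimizer. The potential is, up to a factor, the Legendre transform of a Gaussian average. Potentials of this kind are used for random matrices by Jekel, Sandhu and Shi [10]. Here $W$ is deterministic.

**Proposition 2.1.** *Let $a\ge0$, and let $W$ be a symmetric matrix with at most $q$ negative eigenvalues. If $I+W$ is copositive and $W\preceq\frac{a}{y(a)}I$, then*
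$$-\operatorname{tr}W\le\frac q{Q(a)} .$$

*Proof.* There is nothing to prove if the diagonal of $W$ is nonnegative. Otherwise pass to the principal submatrix on the indices with $W_{ii}<0$. This preserves the hypotheses, by interlacing, and does not decrease $-\operatorname{tr}W$. So assume $W_{ii}=-h_i^2$ with $h_i>0$ for all $i$. Replacing $W$ by $\theta W$ and letting $\theta\uparrow1$ at the end, we may also assume that $x^T(I+W)x\ge\delta\|x\|^2$ on the orthant for some $\delta>0$.

Since $y'=-Q$, the function $y$ is a decreasing diffeomorphism from $\mathbb R$ onto $(0,\infty)$. Define a continuous function $\psi$ on $[0,\infty)$ by
$$\psi(y(z)):=-z\,y(z)-Q(z),\qquad\psi(0):=0 .$$
The derivative of $-zy(z)-Q(z)$ is $2zQ(z)$. Hence
$$\psi'(y(z))=-2z,\qquad\psi''(y(z))=\frac2{Q(z)} .\tag{2.1}$$
In particular $\psi'(0+)=-\infty$. Moreover $y(z)+z=y(-z)$, so
$$\psi(y(z))-y(z)^2=-y(z)y(-z)-Q(z),$$
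which is bounded.

For $x\ge0$ let
$$F(x):=x^TWx+\sum_ih_i^2\,\psi(x_i/h_i).$$
This differs from $x^T(I+W)x$ by a bounded function, so it attains its minimum at some point $x$. All coordinates of $x$ are positive, because $\psi'(0+)=-\infty$. Write $x_i=h_iy(z_i)$, and let $D$ be the diagonal matrix with entries $Q(z_i)$.

By (2.1), the first order condition reads $(Wx)_i=h_iz_i$. Thus $x^TWx=\sum_ih_i^2z_iy(z_i)$, and
$$F(x)=-\sum_ih_i^2Q(z_i)=\operatorname{tr}\big(D^{1/2}WD^{1/2}\big).$$
The second order condition reads $W+D^{-1}\succeq0$. So all eigenvalues of $D^{1/2}WD^{1/2}$ are at least $-1$. By Sylvester's law of inertia, at most $q$ of them are negative. Therefore $\min F\ge-q$.

Evaluating $F$ at the point $y(a)h$, we obtain
$$-q\le y(a)^2\,h^TWh-\big(a\,y(a)+Q(a)\big)\|h\|^2\le-Q(a)\|h\|^2=Q(a)\operatorname{tr}W.\qquad\square$$

The next construction explains why the normal distribution appears.

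**Proposition 2.2.** *Let $a>0$, $0<\sigma<s(a)$ and $q\ge1$. There is a copositive matrix that has the eigenvalue $1$ once, the eigenvalue $-\sigma$ exactly $q$ times, and all other eigenvalues equal to $t(a)$.*

*Proof.* Write $s,t$ for $s(a),t(a)$. Let $G$ be a standard normal vector in $\mathbb R^q$, and let $f\ge0$ be a square integrable function of $G$. Choose a unit vector $w$ with $\|\mathbb E\,Gf\|=\mathbb E\,(w^TG)f$. Then $g=w^TG$ is standard normal, $g\le(g-a)_++a$, and $\mathbb E(g-a)_+^2=Q(a)-ay(a)$. Two applications of the Cauchy-Schwarz inequality give
$$\begin{aligned}\|\mathbb E\,Gf\|^2&\le\Big(\sqrt{Q(a)-ay(a)}\,\sqrt{\mathbb Ef^2}+a\,\mathbb Ef\Big)^2\\&\le\Big(\frac{Q(a)-ay(a)}t+\frac{a^2}{1-t}\Big)\Big(t\,\mathbb Ef^2+(1-t)(\mathbb Ef)^2\Big).\end{aligned}$$
As $a^2/(1-t)=ay(a)/t$, the first factor equals $Q(a)/t=1/(s+t)$. Hence
$$t\,\mathbb Ef^2+(1-t)(\mathbb Ef)^2-(s+t)\|\mathbb E\,Gf\|^2\ge0.\tag{2.2}$$

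Partition $\mathbb R$ into finitely many intervals of positive length. Let $\kappa$ be the variance of the conditional expectation of $g$ given its interval. We choose the partition so that $\kappa$ is close enough to $1$ to ensure $t-(s+t)\kappa\le-\sigma$.

Let $B_1,\dots,B_n$ be the boxes of the product partition of $\mathbb R^q$, and put $f_i=\mathbb P(G\in B_i)^{-1/2}\,1_{\{G\in B_i\}}$. The $f_i$ are nonnegative and orthonormal. Let $u_i=\mathbb Ef_i$, and let $V$ have rows $\mathbb E\,G^Tf_i$. Then $\|u\|=1$ and $V^Tu=0$. By independence of the coordinates of $G$, we have $V^TV=\kappa I$. Applying (2.2) to $f=\sum_ix_if_i$ with $x\ge0$ shows that
$$tI+(1-t)uu^T-(s+t)VV^T$$
is copositive. It has the eigenvalue $1$ once, the eigenvalue $t-(s+t)\kappa$ with multiplicity $q$, and otherwise the eigenvalue $t$. Now increase the negative eigenvalues to $-\sigma$. $\square$

The two propositions give the first main result.

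**Theorem 2.3.** *The spectrum of every copositive matrix with largest eigenvalue $1$ is admissible. For each $a>0$, inequality (1.2) fails for some such matrix if $s(a)$ is replaced by a smaller number, even if the right side is multiplied by an arbitrary constant.*

*Proof.* Let $A$ be copositive with $\lambda_n=1$. Fix $a$, write $s,t$ for $s(a),t(a)$, and let $q$ be the number of eigenvalues below $-s$. Let $W$ have the same eigenvectors as $A$, with eigenvalue $(\lambda_i-t)/t$ if $\lambda_i\notin[-s,t]$ and eigenvalue $0$ otherwise.

Then $t(I+W)\succeq A$, so $I+W$ is copositive. Also, $W$ has $q$ negative eigenvalues and $W\preceq\frac{1-t}tI=\frac a{y(a)}I$. By Proposition 2.1,
$$\sum_{\lambda_i<-s}(t-\lambda_i)-\sum_i(\lambda_i-t)_+=-t\operatorname{tr}W\le\frac{qt}{Q(a)}=q(s+t).$$
This is (1.2). For the second statement, use Proposition 2.2 with $\sigma$ close to $s(a)$ and let $q\to\infty$. The right side of (1.2) remains equal to $1-t(a)$. $\square$

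The indefinite matrices with one positive eigenvalue studied in [9] have $\lambda_{n-1}\le0$. We can now say what happens when $\lambda_{n-1}$ is allowed to be positive.

**Corollary 2.4.** *Let $a>0$ and $\sigma>0$. Consider copositive matrices of all orders with $\lambda_n=1$ and $\lambda_{n-1}\le t(a)$. If $\sigma>s(a)$, they have at most $(1-t(a))/(\sigma-s(a))$ eigenvalues $\le-\sigma$. If $\sigma<s(a)$, they can have arbitrarily many.*

*Proof.* Apply (1.2) and Proposition 2.2, respectively. $\square$

By (1.1), the critical value of $\sigma$ is asymptotic to $1/(2\log(1/t))$ as $t=t(a)\to0$. For nonnegative matrices it is at most $\sqrt t$, by [3].

**Example 2.5.** We have $t(1)=0.0769\ldots$ and $s(1)=0.4078\ldots$. Hence the list consisting of $1$, of $m$ copies of $0.07$ and of eleven copies of $-0.5$ is not realizable for any $m$. It satisfies both classical conditions for $m\ge65$. On the other hand, a copositive matrix with $\lambda_n=1$ and $\lambda_{n-1}<0.077$ can have the eigenvalue $-0.4$ with any multiplicity. Since $0.4^2>0.077$, the bound of [3] does not extend to copositive matrices.

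## 3. Copositive matrices with prescribed eigenvalues.

We realize a list by cutting it into pieces, each of which needs one additional eigenvalue. Say that $\rho\ge0$ *completes* a list $d$ if some copositive matrix has spectrum $(d,\rho)$ and has a nonnegative eigenvector for $\rho$. This property is preserved when $\rho$ or entries of $d$ are increased.

The following gluing device is due to Fiedler [6], who used it for nonnegative matrices.

**Lemma 3.1.** *If $\rho$ completes $d$, $\rho'$ completes $d'$, and $\beta\ge0$, then $\rho+\rho'+\beta$ completes $(d,d',-\beta)$. In particular, every list $d$ is completed by $\sum_i|d_i|$.*

*Proof.* Let $A,A'$ be corresponding matrices, with nonnegative unit eigenvectors $u,v$ for $\rho,\rho'$. Put $c=\sqrt{(\rho+\beta)(\rho'+\beta)}$. The matrix
$$\begin{bmatrix}A&c\,uv^T\\c\,vu^T&A'\end{bmatrix}$$
is copositive. On the span of $(u,0)$ and $(0,v)$ it acts as $\left[\begin{smallmatrix}\rho&c\\c&\rho'\end{smallmatrix}\right]$. This matrix has eigenvalues $-\beta$ and $\rho+\rho'+\beta$, the latter with a nonnegative eigenvector. The remaining eigenvalues are $d$ and $d'$.

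Since $0$ completes the empty list, induction shows that $\sum_i|d_i|$ completes $(-|d_i|)_i$, and hence $d$. $\square$

If the sum of $d$ is a fixed fraction of $\sum_i|d_i|$, a much smaller number can be used. We choose the eigenvectors at random, in the spirit of Kashin [12]. Copositivity is verified on a finite grid as in [2], using the multinomial form of that argument (see [4]).

**Proposition 3.2.** *Let $d=(d_1,\dots,d_N)$ with $|d_i|\le b$ for all $i$. Suppose that $\tau:=\sum_id_i\ge\kappa\sum_i|d_i|>0$, where $0<\kappa\le1$. Then $d$ is completed by*
$$1000\,\frac b{\kappa^2}\,\log\min\Big\{8N,\ \frac{8Nb}{\kappa\tau}\Big\}.$$

*Proof.* Put $H=\kappa\tau/(8b)$ and $L=\log\min\{8N,N/H\}$. Since $H\le N/8$, we have $L>2$. If $H<20L$, then $\sum_i|d_i|\le\tau/\kappa\le160\,bL/\kappa^2$, and Lemma 3.1 applies.

So let $H\ge20L$. Then $L=\log(N/H)$, and $k:=\lfloor H/(10L)\rfloor$ satisfies
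$$k\ge2,\qquad k-1\ge\frac H{30L}.$$

We need a standard tail estimate. Put $v=\sum_id_i^2\le b\tau/\kappa$. Suppose that $c_i\ge-b$, $\sum_ic_i=\tau$ and $\sum_ic_i^2=v$, and let $g_1,\dots,g_N$ be independent standard normal variables. Take $\theta=\tau/(2v+2b\tau)$. For $u\ge-2\theta b$ we have $\log(1+u)\ge u-u^2/(2-4\theta b)$. Markov's inequality therefore gives
$$\begin{aligned}\mathbb P\Big(\sum_ic_ig_i^2<0\Big)&\le\prod_i(1+2\theta c_i)^{-1/2}\le\exp\Big(-\theta\tau+\frac{\theta^2v}{1-2\theta b}\Big)\\&=\exp\Big(-\frac{\tau^2}{4(v+b\tau)}\Big)\le e^{-H}.\end{aligned}\tag{3.1}$$
Both $c_i=d_i$ and $c_i=2\tau/N-d_i$ satisfy these assumptions.

Let the columns of $U$ be a uniformly random orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{N+1}$, and put $B=U\operatorname{Diag}(d)U^T$. For fixed $w$, the vector $U^Tw$ is uniformly distributed on a sphere of radius at most $\|w\|$. Hence (3.1) gives
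$$\mathbb P(w^TBw<0)\le e^{-H},\qquad\mathbb P(B_{ii}>2\tau/N)\le e^{-H}.$$

There are $M=\binom{N+k}k\ge N+1$ nonnegative integer vectors $w\in\mathbb R^{N+1}$ with coordinate sum $k$. Using $M\le(e(1+N/k))^k$ and $N/k\le30Le^L$, we find
$$\log(2M)\le k(5+2L)\le5kL<H .$$
So we can fix $B$ such that $w^TBw\ge0$ for all these $w$, and $B_{ii}\le2\tau/N$ for all $i$.

Let $x$ lie in the standard simplex, and let $w$ be multinomial with parameters $k$ and $x$. Then
$$0\le\mathbb E\,w^TBw=k(k-1)\,x^TBx+k\sum_ix_iB_{ii}.$$
It follows that
$$B+\frac{2\tau}{N(k-1)}\mathbf 1\mathbf 1^T$$
is copositive. Its spectrum consists of $d$ and an eigenvalue with eigenvector $\mathbf 1$. That eigenvalue is at most $4\tau/(k-1)\le960\,bL/\kappa$. $\square$

Admissibility lets us match each negative entry $-\beta$ with positive entries of size at least $e^{-O(1/\beta)}$. In Proposition 3.2, the logarithm is then cancelled by the factor $b$.

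**Proposition 3.3.** *There is an absolute constant $C_1$ with the following property. If $\lambda$ is an admissible list of length $n\ge16$ and $0<\varepsilon\le\frac12$, then $\lambda[1-\varepsilon]$ can be partitioned into*

*(i) one list $(d,1)$, where $1$ completes $d$,*

*(ii) realizable lists, and*

*(iii) at most $4\log\log n$ lists $(d,-\beta)$, where $0<\beta\le1$ and $C_1\varepsilon^{-4}$ completes $d$.*

*Proof.* Zero entries are lists of type (ii). Let $1=\alpha_1\ge\alpha_2\ge\cdots$ be the positive entries of $\lambda$. Let $\beta_1\ge\beta_2\ge\cdots$ be the absolute values of its negative entries. By (1.2) with $a=0$, we have $\beta_1\le1$.

Put $\theta=1-\varepsilon/2$. Starting from $0$, lay out consecutive intervals $I_1,I_2,\dots$ of lengths $\alpha_1,\alpha_2,\dots$. Again starting from $0$, lay out consecutive intervals $I_1',I_2',\dots$ of lengths $\theta\beta_1,\theta\beta_2,\dots$. All intervals are closed on the left and open on the right.

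*Step 1: the use of admissibility.* By (1.1), there is an absolute constant $\gamma\ge1$ with $t(a)\ge e^{-\gamma/s(a)}$ for all $a\ge0$. Given $k$, choose $a$ with $s(a)=\varepsilon\beta_k/2$. Then
$$\theta\sum_{l\le k}\beta_l\le\sum_{l\le k}\big(\beta_l-s(a)\big)\le\sum_{\alpha_i>t(a)}\alpha_i .$$
So $I_k'$ is contained in the union of the $I_i$, and
$$I_i\cap I_k'\ne\emptyset\quad\Longrightarrow\quad\alpha_i\ge\exp\Big(-\frac{2\gamma}{\varepsilon\beta_k}\Big).\tag{3.2}$$

Put $\ell=\lceil\log_2\log n\rceil$ and $b_j=2^{-j}$. For $0\le j<\ell$, say that $k$ has *level* $j$ if $b_j/2<\beta_k\le b_j$. The remaining indices have level $\ell$. There are $\ell+1\le4\log\log n$ levels.

*Step 2: large positive entries.* Let $i(k)$ be the index of the interval $I_i$ that contains the left endpoint of $I_k'$. An index $k$ of level $j$ is *attached* to $i(k)$ if $\alpha_{i(k)}\ge2b_j/\varepsilon$. Otherwise it is *free*.

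Fix $i$ and consider the indices attached to it. Each satisfies $\beta_k\le\varepsilon\alpha_i/2$, and all but the last satisfy $I_k'\subseteq I_i$. Summing over these indices gives
$$(1-\varepsilon)\sum\beta_k\le\theta^2\sum\beta_k\le\theta\alpha_i+\frac{\varepsilon\alpha_i}2=\alpha_i .$$
By Lemma 3.1, $\alpha_i$ completes the list of the entries $-(1-\varepsilon)\beta_k$ with $k$ attached to $i$.

*Step 3: the free indices.* Consider a level $j$ that has free indices, and let $\mu$ be the sum of the corresponding $\beta_k$. If $\mu\le16b_j/\varepsilon^2$, then by Lemma 3.1 the entries $-(1-\varepsilon)\beta_k$ form a list of type (iii) on their own.

Suppose that $\mu>16b_j/\varepsilon^2$, and put $b=2b_j/\varepsilon$. Since $\alpha_{i(k)}$ is nonincreasing in $k$, the free indices of level $j$ are consecutive. Their intervals form an interval $T$ of length $\theta\mu$, and each $I_i$ that meets $T$ has length less than $b$.

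Select all the $I_i$ that meet $T$, except the first and the last. The selected intervals lie in $T$. So they have no attached indices, they are not selected for any other level, and $I_1$ is not among them. Their total length is at most $\theta\mu$ and at least
$$\theta\mu-2b\ge\theta\mu-\varepsilon\mu/4 .$$

Form a list from the selected $\alpha_i$ and the entries $-(1-\varepsilon)\beta_k$ with $k$ free of level $j$. Write it as $(d,-\beta)$ by setting one negative entry aside. Then
$$|d_i|\le b,\qquad\tau=\sum_id_i\ge\varepsilon\mu/4,\qquad\sum_i|d_i|\le2\mu .$$
Thus Proposition 3.2 applies with $\kappa=\varepsilon/8$. We claim that its logarithm is $O(1/(\varepsilon b_j))$.

If $j=\ell$, this follows from $\log(8N)\le2\log n\le2/b_\ell$. If $j<\ell$, put $\eta=\exp(-4\gamma/(\varepsilon b_j))$. The positive entries of $d$ are at least $\eta$ by (3.2). The negative entries have absolute value at least $b_j/4\ge\eta$. Hence $N\le\tau/(\kappa\eta)$, and
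$$\log\frac{8Nb}{\kappa\tau}\le\log\frac{8b}{\kappa^2\eta}\le\log\frac{1024}{\varepsilon^3}+\frac{4\gamma}{\varepsilon b_j}.$$
This proves the claim. Since $b/\kappa^2=128\,b_j/\varepsilon^3$, the list $d$ is completed by $C_1\varepsilon^{-4}$ for an absolute constant $C_1$.

Finally, each $\alpha_i$ that was not selected is grouped with its attached entries, if there are any. By Step 2, this gives the list (i) for $i=1$ and lists of type (ii) for $i>1$. $\square$

Gluing the pieces gives the converse of Theorem 2.3 in two forms.

**Theorem 3.4.** *There are absolute constants $C$ and $c_0>0$ such that the following statements hold for every admissible list $\lambda$ of length $n\ge16$.*

*(a) For $0<\varepsilon\le\frac12$, the list $\lambda[1-\varepsilon]$ becomes realizable when its entry $\lambda_n=1$ is replaced by $C\varepsilon^{-4}\log\log n$.*

*(b) The list $\lambda[c_0]$ becomes realizable when $\lfloor4\log\log n\rfloor$ entries equal to $1$ are appended.*

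*Proof.* (a) Start with the list (i) of Proposition 3.3, and join the lists (iii) to it one at a time by Lemma 3.1. Each step increases the completing eigenvalue by at most $C_1\varepsilon^{-4}+1$. Then take the union with the lists (ii).

(b) Take $\varepsilon=\frac12$ and $K=16C_1+1$. By Lemma 3.1 with $d'$ empty, $K$ completes each list of type (iii). Hence $\lambda[\frac12]$ together with $\lfloor4\log\log n\rfloor$ copies of $K$ is realizable. Divide this list by $K$, and increase the positive entries that came from $\lambda$ to their original values. This gives (b) with $c_0=1/(2K)$. $\square$

The appended entries in (b) do not affect limiting distributions. Let $\mathcal M$ be the set of weak limits of the measures $\frac1n\sum_i\delta_{\lambda_i}$ along sequences of copositive matrices with $\lambda_n=1$ and $n\to\infty$. For a measure $\mu$, let $\mu[c]$ be its image under the map that multiplies negative numbers by $c$ and fixes all others.

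**Corollary 3.5.** *Every $\mu\in\mathcal M$ is a probability measure on $[-1,1]$ with*
$$\int\big(-x-s(a)\big)_+\,d\mu\le\int\big(x-t(a)\big)_+\,d\mu\qquad\text{for all }a\ge0.\tag{3.3}$$
*Conversely, if a probability measure $\mu$ on $[-1,1]$ satisfies (3.3), then $\mu[c_0]\in\mathcal M$.*

*Proof.* The first statement follows from Theorem 2.3. For the second, let $\lambda_i$ be the $i/n$-quantile of $\mu$ for $i<n$, and let $\lambda_n=1$. The function
$$f(x)=(x-t(a))_+-(-x-s(a))_+$$
is nondecreasing, so $\frac1n\sum_if(\lambda_i)\ge\int f\,d\mu\ge0$. Thus $\lambda$ is admissible. Apply Theorem 3.4(b) and let $n\to\infty$. $\square$

The classical conditions do not give such a result for any constant. Indeed, given $c>0$, choose $a$ with $s(a)<c$. The probability measure $\mu$ on $\{-1,t(a)\}$ with mean zero satisfies both classical conditions, but $\mu[c]$ violates (3.3).

**Example 3.6.** Let $d$ consist of $3q$ copies of $1$ and $q$ copies of $-2$. Apply Proposition 3.2 with $N=4q$, $b=2$, $\tau=q$ and $\kappa=\frac15$. It shows that $d$ is completed by $\rho_0=50000\log320$, which does not depend on $q$. The resulting copositive matrix $A$ satisfies
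$$\operatorname{tr}A^k=\rho_0^k+(3-2^k)q\qquad(k\text{ odd}).$$
For each odd $k\ge3$, this is negative when $q$ is large.

When $\operatorname{tr}A^3<0$, no nonnegative matrix, symmetric or not, has the same nonzero eigenvalues as $A$. Neither does any sum $P+B$ with $P\succeq0$ and $B$ symmetric nonnegative, since monotonicity of eigenvalues gives $\operatorname{tr}(P+B)^3\ge\operatorname{tr}B^3\ge0$.

## 4. Copositive matrices with eigenvalues on many scales.

The factor $\log\log n$ in Theorem 3.4 arises because each level is paid for separately. We now exhibit admissible lists for which the costs of the levels do add up.

For a large integer $J$ and $j=1,\dots,J$, put
$$L_j=100^{J+j},\quad s_j=\frac1{4L_j},\quad t_j=e^{-L_j},\quad q_j=\lceil e^{L_j}\rceil,\quad m_j=\lceil4q_j/t_j\rceil .$$
Let $\lambda^J$ consist of one entry $1$ and, for each $j$, of $m_j$ entries $t_j$ and $q_j$ entries $-s_j$. For large $J$, its length $n$ is at most $e^{3L_J}$, so $\log\log n\le10J$.

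**Proposition 4.1.** *The list $\lambda^J$ is admissible for all large $J$.*

*Proof.* The left side of (1.2) vanishes if $s(a)\ge s_1$. Otherwise let $j$ be the largest index with $s(a)<s_j$. For large $J$ this forces $a$ to be large, so (1.1) gives $s(a)\log(1/t(a))\ge\frac13$. Then $t(a)\le e^{-4L_j/3}\le t_j/2$. The left side of (1.2) is at most $q_1+\dots+q_j\le2q_j$, and the right side is at least $m_jt_j/2\ge2q_j$. $\square$

**Theorem 4.2.** *Let $0<c\le1$, and let $J$ be sufficiently large in terms of $c$. Suppose that $\lambda^J[c]$ becomes realizable when its entry $1$ is replaced by one or more positive numbers with sum $R$. Then*
$$R\ge\frac{cJ}{300}\ge\frac c{3000}\log\log n,$$
*where $n$ is the length of $\lambda^J$. Hence the order $\log\log n$ cannot be improved in Theorem 3.4(a) for any fixed $\varepsilon$, nor in Theorem 3.4(b) for any choice of $c_0$.*

*Proof.* We may assume $R\le J$. Write a realizing matrix as
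$$A=P-c\sum_js_j\Pi_j,$$
where $P$ is its positive part and $\Pi_j$ is an orthogonal projection of rank $q_j$. For each $j$ there is $P_j\succeq0$ with
$$P\preceq t_jI+P_j,\qquad\operatorname{tr}P_j\le R+\sum_{l<j}m_lt_l\le e^{L_j/10}.\tag{4.1}$$
Choose vectors $v_{ij}\in\mathbb R^{q_j}$ with $(\Pi_j)_{ik}=q_j\,v_{ij}^Tv_{kj}$. Put $w_i=(\sum_j\|v_{ij}\|^2)^{1/2}$, so that $\sum_iw_i^2=J$.

*Step 1: grouping the coordinates.* Take a maximal set of nonnegative unit vectors in $\mathbb R^J$ with mutual distances greater than $1$. By comparing volumes, it has at most $3^J$ elements. Every nonnegative unit vector has inner product at least $\frac12$ with one of them. So the indices with $w_i>0$ can be divided into at most $3^J$ classes, where each class $S$ has a nonnegative unit vector $\theta$ with
$$\sum_j\theta_j\|v_{ij}\|\ge\frac{w_i}2\qquad(i\in S).$$
Keep only the classes whose weight $\omega=\sum_{i\in S}w_i^2$ is at least $3^{-J}$. Their total weight is at least $J-1$.

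Fix such a class. For $i\in S$ put
$$h_i=\frac{w_i}{\sqrt\omega},\qquad u_{ij}=\frac{v_{ij}}{\max\{\|v_{ij}\|,\ w_i/(4\sqrt J)\}},$$
and for $i\notin S$ put $h_i=0$ and $u_{ij}=0$. Let $K_j$ be the Gram matrix of $(u_{ij})_i$, and let $G_j=hh^T\circ K_j$. Then $G_j=D\Pi_jD/q_j$ for a diagonal matrix $D$ with entries in $[0,4\sqrt{J/\omega}\,]$. Consequently
$$\operatorname{tr}G_j\le1,\qquad0\preceq G_j\preceq16J3^Je^{-L_j}I.\tag{4.2}$$

For $i\in S$ we have $u_{ij}^Tv_{ij}\ge\|v_{ij}\|-w_i/(4\sqrt J)$. Since $\sum_j\theta_j\le\sqrt J$, it follows that $\sum_j\theta_ju_{ij}^Tv_{ij}\ge w_i/4$. By the Cauchy-Schwarz inequality,
$$\begin{aligned}\sum_j\langle\Pi_j,G_j\rangle&=\sum_jq_j\Big\|\sum_ih_iv_{ij}u_{ij}^T\Big\|_F^2\ge\sum_j\Big(\sum_ih_iu_{ij}^Tv_{ij}\Big)^2\\&\ge\Big(\sum_i\frac{h_iw_i}4\Big)^2=\frac\omega{16}.\end{aligned}\tag{4.3}$$

*Step 2: a random test vector.* Let $g_j\in\mathbb R^{q_j}$ be independent standard normal vectors, and define $x\ge0$ by
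$$x_i=h_i\exp\sum_j\Big(\frac{\sqrt{L_j}}2\,g_j^Tu_{ij}-\frac{L_j}8\|u_{ij}\|^2\Big).$$
Let $E_j$ be the entrywise exponential of $(L_1K_1+\dots+L_jK_j)/4$, with $E_0=\mathbf 1\mathbf 1^T$. Then $X:=\mathbb E\,xx^T=hh^T\circ E_J$. Telescoping gives
$$X=hh^T+\sum_jG_j\circ T_j,\qquad T_j:=E_{j-1}\circ\sum_{r\ge1}\frac{(L_j/4)^r}{r!}K_j^{\circ(r-1)}.$$
By the Schur product theorem, $T_j\succeq\frac{L_j}4\mathbf 1\mathbf 1^T$. Thus all terms of $X$ are positive semidefinite, and $X\succeq\frac{L_j}4G_j$ for each $j$. With (4.3), this yields
$$\sum_js_j\langle\Pi_j,X\rangle\ge\frac\omega{256}.\tag{4.4}$$

The diagonal entries of $T_j$ are at most $e^{(L_1+\dots+L_j)/4}\le e^{L_j/2}$. By (4.2) and the Schur product theorem,
$$\operatorname{tr}(G_j\circ T_j)\le e^{L_j/2},\qquad G_j\circ T_j\preceq16J3^Je^{-L_j/2}I .$$
Now (4.1) gives, for large $J$,
$$\langle P,G_j\circ T_j\rangle\le e^{-L_j/2}+16J3^Je^{-2L_j/5}\le e^{-L_j/4}.\tag{4.5}$$

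*Step 3: summing over the classes.* Copositivity implies $\langle A,X\rangle\ge0$. By (4.4) and (4.5),
$$\frac{c\,\omega}{256}\le h^TPh+Je^{-L_1/4}.$$
The vectors $h$ of different classes are orthonormal. So by (4.1) with $j=1$, the sum of $h^TPh$ over the classes is at most $R+3^Jt_1$. We conclude that
$$\frac{c(J-1)}{256}\le R+3^J\big(e^{-L_1}+Je^{-L_1/4}\big).$$
The last term tends to zero as $J\to\infty$, which proves the bound. The final assertion follows from Proposition 4.1. $\square$

The factor $1-\varepsilon$ is needed as well. Without it, the largest eigenvalue may have to grow like a power of $n$.

**Example 4.3.** Since $s(a)/t(a)\to\infty$, we can fix $0<\tau<\frac12$ so small that $s(a)<2\tau$ implies $s(a)\ge2t(a)$. Then $(2\tau-s(a))_+\le2(\tau-t(a))_+$ for all $a\ge0$. Hence the list consisting of $1$, of $2q$ copies of $\tau$ and of $q$ copies of $-2\tau$ is admissible.

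Suppose that after replacing $1$ by $\rho\ge1$ it is the spectrum of a copositive matrix $A$. Put $v_i=\sqrt{A_{ii}}$, so that $\|v\|^2=\operatorname{tr}A=\rho$. Copositivity of the $2\times2$ principal submatrices shows that $A+vv^T$ is nonnegative. This matrix has the eigenvalue $-2\tau$ at least $q-1$ times. At most two of its eigenvalues exceed $\tau$, and none exceeds $2\rho$. Therefore
$$0\le\operatorname{tr}(A+vv^T)^3\le16\rho^3+2q\tau^3-8(q-1)\tau^3 .$$
So $\rho$ is at least a constant multiple of $n^{1/3}$, where $n=3q+1$.

## 5. Conclusion.

The trace condition and the Haynsworth-Hoffman condition are the endpoints of a family of inequalities that holds for all copositive matrices. These inequalities give the exact threshold beyond which a bound on the second largest eigenvalue limits the number of negative eigenvalues. They also decide realizability up to a factor $1-\varepsilon$ on the negative eigenvalues and a factor $O(\varepsilon^{-4}\log\log n)$ on the largest one.

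An exact description of the realizable lists is not obtained here, and we have not tried to optimize $c_0$ or the dependence on $\varepsilon$. By Theorem 4.2, a criterion that is accurate to within a constant factor in every order must contain conditions beyond (1.2).

## REFERENCES

[1] I.M. Bomze. Perron-Frobenius property of copositive matrices, and a block copositivity criterion. *Linear Algebra and its Applications*, 429:68–71, 2008.

[2] I.M. Bomze and E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *Journal of Global Optimization*, 24:163–185, 2002.

[3] R.-D. Buhai, Y. Hua, D. Steurer, and A. Vári-Kakas. Finding colorings in one-sided expanders. arXiv:2508.02825, 2025.

[4] E. de Klerk, M. Laurent, and Z. Sun. An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex. *Mathematical Programming*, 151:433–457, 2015.

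[5] Y. Ding, C. Hu, S. Liu, and C. Zhou. Comparing lower and upper spectral gaps of nonnegative symmetric matrices. arXiv:2611.24742, 2026.

[6] M. Fiedler. Eigenvalues of nonnegative symmetric matrices. *Linear Algebra and its Applications*, 9:119–142, 1974.

[7] E. Haynsworth and A.J. Hoffman. Two remarks on copositive matrices. *Linear Algebra and its Applications*, 2:387–392, 1969.

[8] J.-B. Hiriart-Urruty and A. Seeger. A variational approach to copositive matrices. *SIAM Review*, 52:593–629, 2010.

[9] B. Jargalsaikhan. Indefinite copositive matrices with exactly one positive eigenvalue or exactly one negative eigenvalue. *Electronic Journal of Linear Algebra*, 26:754–761, 2013.

[10] D. Jekel, J.S. Sandhu, and J. Shi. Potential Hessian ascent: the Sherrington-Kirkpatrick model. arXiv:2408.02360, 2024.

[11] C.R. Johnson and R. Reams. Spectral theory of copositive matrices. *Linear Algebra and its Applications*, 395:275–281, 2005.

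[12] B.S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11:317–333, 1977.

[13] K.G. Murty and S.N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39:117–129, 1987.
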